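# Invariant Balls and Strong Convergence of the General Iterative Method for Uniformly Asymptotically Regular Nonexpansive Semigroups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be a real reflexive Banach space with a weakly sequentially continuous duality mapping, and let $\{T(t)\}$ be a uniformly asymptotically regular nonexpansive semigroup on $E$ with a common fixed point. Let $f$ be an $\alpha$-contraction, let $F$ be $\delta$-strongly accretive and $\lambda$-strictly pseudocontractive with $\delta+\lambda>1$, and let $0<\alpha\gamma<1-\sqrt{(1-\delta)/\lambda}$. We give a short, self-contained proof of Wangkeeree's theorem that the process $x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nF)T(t_n)x_n$ converges strongly to the solution of the associated variational inequality when $\alpha_n\in[0,1]$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $t_n\to\infty$. The proof rests on one observation: each ball centered at the solution is mapped into itself by all but finitely many steps of the process. The sunny nonexpansive retraction appearing in the theorem is constructed along the way.

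## 1. Introduction

Let $E$ be a real Banach space. A self-mapping of $E$ is *nonexpansive* if it is $1$-Lipschitz, and is an *$\alpha$-contraction* if it is $\alpha$-Lipschitz with $0<\alpha<1$. By a *nonexpansive semigroup* we mean a family $\mathcal S=\{T(t):t\ge0\}$ of nonexpansive self-mappings of $E$ with $T(0)=I$, $T(s+t)=T(s)T(t)$, and continuous orbits $t\mapsto T(t)x$. Its common fixed points form the set $\operatorname{Fix}(\mathcal S)$.

The methods of Halpern [1] and Moudafi [2], applied to a sequence of nonexpansive mappings $T_n$, take the form

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T_nx_n, \tag{1.1}$$

where $f$ is a constant or a contraction, respectively. Song and Chen [3] proved strong convergence of (1.1) for uniformly asymptotically regular sequences in reflexive spaces with a weakly sequentially continuous duality mapping. For the semigroup case $T_n=T(t_n)$ under other geometric assumptions, see Aleyner and Reich [4] and Song and Xu [5].

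Yamada [6] and Marino and Xu [7] replaced the factor $1-\alpha_n$ by an operator in Hilbert space. In Banach spaces, Wangkeeree [8] considered the three processes

$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nF)T(t_n)x_n, \tag{1.2}$$

$$y_{n+1}=\alpha_n\gamma f(T(t_n)y_n)+(I-\alpha_nF)T(t_n)y_n, \tag{1.3}$$

$$z_{n+1}=T(t_n)\big(\alpha_n\gamma f(z_n)+(I-\alpha_nF)z_n\big), \tag{1.4}$$

with arbitrary starting points, where $F$ is strongly accretive and strictly pseudocontractive. The main result, [8, Theorem 3.1], is the strong convergence of (1.2) under the hypotheses of Theorem 3.1 below.

The proof in [8] follows the customary plan. One shows that $\{x_n\}$ is bounded and that $x_n-T(h)x_n\to0$, locates its weak cluster points by Opial's condition, and deduces a $\limsup$ inequality. One then derives a recursion for the squared error from the subdifferential inequality and applies a lemma on numerical sequences, as in Xu [9]. The shortest alternative we know is the comparison technique of Suzuki [10], which Aoyama and Kimura [11] applied to Yamada's method. It reduces such a process to Halpern's. However, it still needs a convergence theorem for Halpern's process, followed by a second recursion comparing the two sequences.

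In this paper we study the mappings $U_n$ for which (1.2) reads $x_{n+1}=U_nx_n$, instead of the sequence they generate. We show that *every ball centered at the solution is invariant under $U_n$ for all large $n$*. Since the compositions of the $U_n$ draw any two points together, convergence follows at once. The sequence $\{x_n\}$ is estimated only once, at the end of the proof, and we need neither its boundedness nor its asymptotic regularity. Opial's condition, the subdifferential inequality, the lemma on numerical sequences and the comparison with Halpern's process are also unnecessary.

The invariance argument is related to Maingé's device [12] of examining the steps at which an orbit moves away from the solution. Here we examine arbitrary points of a fixed ball, so no case distinction or special sequence of indices is required. Rewriting the step as a convex combination with a contraction is a known idea; see [11]. The two lemmas of Section 2 are classical in substance. We prove them in full, so that the argument relies only on the contraction principle and basic facts about weak convergence.

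## 2. Preliminaries

Throughout, $E$ is a real reflexive Banach space whose normalized duality mapping is weakly sequentially continuous. As usual (see [8, 13]), this mapping is single-valued, and we write it as $j$. Thus

$$\langle x,j(x)\rangle=\|x\|^2=\|j(x)\|^2,\qquad j(-x)=-j(x),$$

and $w_n\rightharpoonup w$ implies $\langle x,j(w_n)\rangle\to\langle x,j(w)\rangle$ for every $x\in E$.

Given $\delta,\lambda\in(0,1)$, a mapping $F:E\to E$ is *$\delta$-strongly accretive* if

$$\langle Fx-Fy,j(x-y)\rangle\ge\delta\|x-y\|^2\qquad(x,y\in E), \tag{2.1}$$

and *$\lambda$-strictly pseudocontractive* if $G=I-F$ satisfies

$$\langle Gx-Gy,j(x-y)\rangle\ge\lambda\|Gx-Gy\|^2\qquad(x,y\in E). \tag{2.2}$$

A *retraction* of $E$ onto a subset $C$ is a mapping $Q:E\to C$ that fixes each point of $C$. It is *sunny* if $Q(Qu+t(u-Qu))=Qu$ for all $u\in E$ and $t\ge0$.

In this section $\mathcal S$ is a nonexpansive semigroup with $C:=\operatorname{Fix}(\mathcal S)\neq\emptyset$. We assume that it is *uniformly asymptotically regular* (u.a.r.), that is,

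$$\lim_{t\to\infty}\sup_{x\in D}\|T(h)T(t)x-T(t)x\|=0 \tag{2.3}$$

for every $h\ge0$ and every bounded $D\subset E$.

The first lemma is a form of Browder's demiclosedness principle [14], proved by Minty's monotonicity argument [15].

**Lemma 2.1.** *If $\{v_n\}$ is bounded, $s_n\to\infty$ and $w_n-T(s_n)v_n\to0$, then a subsequence of $\{w_n\}$ converges weakly to a point of $C$.*

*Proof.* Since $C\ne\emptyset$, the sequence $\{T(s_n)v_n\}$ is bounded, and hence so is $\{w_n\}$. Pass to a subsequence with $w_n\rightharpoonup q$. Fix $h\ge 0$ and write $T=T(h)$. As $I-T$ is Lipschitz, (2.3) gives $(I-T)w_n\to0$.

By the contraction principle there is $z$ with $z=\frac12(q+Tz)$, that is, $(I-T)z=q-z$. Because $T$ is nonexpansive,

$$0\le\langle (I-T)w_n-(I-T)z,\;j(w_n-z)\rangle\longrightarrow-\|q-z\|^2 .$$

Hence $z=q$, and so $T(h)q=q$. □

The second lemma supplies the retraction whose existence is taken for granted in [8]. It uses Browder's approximants [16], and (2.4) is the characterization of Bruck [17] and Reich [18].

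**Lemma 2.2.** *For each $u\in E$ there is exactly one $z\in C$ such that*

$$\langle u-z,j(p-z)\rangle\le0\qquad(p\in C). \tag{2.4}$$

*The mapping $Q:u\mapsto z$ is the unique sunny nonexpansive retraction of $E$ onto $C$.*

*Proof.* For $n\ge1$, the contraction principle gives $u_n$ with $u_n=\frac1nu+(1-\frac1n)T(n)u_n$. Subtracting $p\in C$ and pairing with $j(u_n-p)$, we obtain

$$\|u_n-p\|^2\le\langle u-p,j(u_n-p)\rangle. \tag{2.5}$$

So $\{u_n\}$ is bounded, and $u_n-T(n)u_n=\frac1n(u-T(n)u_n)\to0$. By Lemma 2.1, a subsequence converges weakly to some $z\in C$. Since the norm is weakly lower semicontinuous, (2.5) yields $\|z-p\|^2\le\langle u-p,j(z-p)\rangle$ for all $p\in C$, which is (2.4).

Suppose that $z,z'\in C$ satisfy (2.4) for $u,u'$, respectively. Testing each inequality at the other point and adding gives

$$\|z-z'\|^2\le\langle u-u',j(z-z')\rangle .$$

Thus $Q$ is well defined and nonexpansive. It is a sunny retraction because (2.4) holds with $z=u$ when $u\in C$, and is preserved when $u$ is replaced by $z+t(u-z)$ with $t\ge0$.

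Finally, let $R$ be any sunny nonexpansive retraction onto $C$. Put $z=Ru$ and $d_t=z+t(u-z)-p$, where $p\in C$ and $t>0$. Then $\|z-p\|\le\|d_t\|$, so

$$t\langle u-z,j(d_t)\rangle=\|d_t\|^2-\langle z-p,j(d_t)\rangle\ge0 .$$

Dividing by $t$ and letting $t\to0$ gives (2.4). Hence $R=Q$. □

## 3. Main Results

**Theorem 3.1** (see [8, Theorem 3.1]). *Let $E$ be a real reflexive Banach space with a weakly sequentially continuous duality mapping, and let $\mathcal S$ be a u.a.r. nonexpansive semigroup on $E$ with $C=\operatorname{Fix}(\mathcal S)\ne\emptyset$. Let $F:E\to E$ be $\delta$-strongly accretive and $\lambda$-strictly pseudocontractive with $\delta+\lambda>1$, let $f$ be an $\alpha$-contraction on $E$, and let $0<\gamma<\frac1\alpha\big(1-\sqrt{(1-\delta)/\lambda}\big)$. Assume that $\{\alpha_n\}\subset[0,1]$ and $\{t_n\}\subset(0,\infty)$ satisfy*

$$\alpha_n\to0,\qquad\sum_{n=0}^\infty\alpha_n=\infty,\qquad t_n\to\infty. \tag{3.1}$$

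*Then the variational inequality*

$$\langle(F-\gamma f)\tilde x,\;j(p-\tilde x)\rangle\ge0\qquad(p\in C) \tag{3.2}$$

*has exactly one solution $\tilde x\in C$. Equivalently, $\tilde x=Q(I-F+\gamma f)\tilde x$, where $Q$ is the sunny nonexpansive retraction of $E$ onto $C$. For every $x_0\in E$, the sequence (1.2) converges strongly to $\tilde x$.*

*Proof.* Put $G=I-F$. By (2.2) and (2.1),

$$\lambda\|Gx-Gy\|^2\le\langle Gx-Gy,j(x-y)\rangle\le(1-\delta)\|x-y\|^2 .$$

Thus $G$ and $\gamma f$ have Lipschitz constants $\sqrt{(1-\delta)/\lambda}$ and $\alpha\gamma$. Write their sum as $1-c$, where $0<c<1$. The contraction $Q(G+\gamma f)$ has a unique fixed point $\tilde x$, and by Lemma 2.2 its fixed points are precisely the solutions of (3.2) in $C$. With $b=\gamma f(\tilde x)-F\tilde x$, inequality (3.2) reads

$$\langle b,j(p-\tilde x)\rangle\le0\qquad(p\in C). \tag{3.3}$$

The process (1.2) is $x_{n+1}=U_nx_n$, where $U_n=(1-\alpha_n)T(t_n)+\alpha_n\big(GT(t_n)+\gamma f\big)$. From this formula,

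$$\|U_nx-U_ny\|\le(1-c\alpha_n)\|x-y\|,\qquad U_n\tilde x=\tilde x+\alpha_nb. \tag{3.4}$$

Fix $\varepsilon>0$ and let $B=\{x:\|x-\tilde x\|\le\varepsilon\}$. We claim that **$U_n(B)\subset B$ for all large $n$.**

Otherwise, for infinitely many $n$ there is $v_n\in B$ with $w_n:=U_nv_n\notin B$. For these $n$ we have $\|v_n-\tilde x\|<\|w_n-\tilde x\|$, so (3.4) gives

$$
\begin{aligned}
\|w_n-\tilde x\|^2&=\langle U_nv_n-U_n\tilde x+\alpha_nb,\;j(w_n-\tilde x)\rangle\\
&<(1-c\alpha_n)\|w_n-\tilde x\|^2+\alpha_n\langle b,j(w_n-\tilde x)\rangle .
\end{aligned} \tag{3.5}
$$

This forces $\alpha_n>0$ and $\langle b,j(w_n-\tilde x)\rangle>c\varepsilon^2$. On the other hand, $T(t_n)v_n\in B$, and the Lipschitz mappings $f$ and $F$ are bounded on $B$. Therefore

$$w_n-T(t_n)v_n=\alpha_n\big(\gamma f(v_n)-FT(t_n)v_n\big)\longrightarrow0 .$$

By Lemma 2.1, a subsequence of $\{w_n\}$ converges weakly to some $p\in C$. Then $\langle b,j(p-\tilde x)\rangle\ge c\varepsilon^2$, contrary to (3.3). This proves the claim.

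Choose $N$ such that $U_n(B)\subset B$ for all $n\ge N$. For such $n$, the point $U_n\cdots U_N\tilde x$ lies in $B$, while $x_{n+1}=U_n\cdots U_Nx_N$. Hence, by (3.4),

$$\|x_{n+1}-\tilde x\|\le\varepsilon+\|x_N-\tilde x\|\prod_{k=N}^n(1-c\alpha_k).$$

The product tends to $0$ because $\sum\alpha_k=\infty$. As $\varepsilon$ was arbitrary, $x_n\to\tilde x$. □

The other two processes require no new estimates.

**Corollary 3.2** (see [8, Corollaries 3.2 and 3.3]). *Under the hypotheses of Theorem 3.1, the sequences (1.3) and (1.4) converge strongly to $\tilde x$.*

*Proof.* The only properties of $U_n$ used above are (3.4) and the convergence $U_n-T(t_n)\to0$, uniformly on $B$. With $g=G+\gamma f$, the mappings $(1-\alpha_n)T(t_n)+\alpha_ngT(t_n)$ have these properties and generate (1.3). So $y_n\to\tilde x$.

For (1.4), put $u_n=(1-\alpha_n)z_n+\alpha_ng(z_n)$, as in [8]. Then $z_{n+1}=T(t_n)u_n$, and $\{u_n\}$ satisfies (1.3) with $\alpha_{n+1}$ in place of $\alpha_n$. Hence $\|z_{n+1}-\tilde x\|\le\|u_n-\tilde x\|\to0$. □

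We close with a supplement, the variant stated as [8, Theorem 3.6]. Here $t_n$ may be small, so we group consecutive steps and work along the orbit in the more traditional way.

**Theorem 3.3.** *Theorem 3.1 remains true if the condition $t_n\to\infty$ in (3.1) is replaced by $\alpha_n/t_n\to0$.*

*Proof.* The construction of $\tilde x$ and the relations (3.3) and (3.4) are unchanged. Put $r_n=\|x_n-\tilde x\|$. By (3.4), $r_{n+1}\le\max\{r_n,\|b\|/c\}$. So $\{x_n\}$ is bounded, and $\|x_{n+1}-T(t_n)x_n\|\le M\alpha_n$ for some $M$. By induction,

$$\|x_n-T(t_m+\dots+t_{n-1})x_m\|\le M(\alpha_m+\dots+\alpha_{n-1})\qquad(m<n). \tag{3.6}$$

The hypotheses imply $\sum t_n=\infty$. Fix $L>0$ and, for large $n$, let $m<n$ be the largest index with $t_m+\dots+t_{n-1}\ge L$. Then $m\to\infty$ as $n\to\infty$, and the right side of (3.6) is at most

$$M\Big(\alpha_m+L\sup_{k>m}\frac{\alpha_k}{t_k}\Big)\longrightarrow0 .$$

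Taking $L=1,2,\dots$, we can therefore extract from any subsequence of $\{x_n\}$ a further subsequence with $\|x_{n_L}-T(s_L)v_L\|\le1/L$, where $s_L\ge L$ and each $v_L$ is a term of $\{x_n\}$. Lemma 2.1 and (3.3) now show that $\limsup_n\langle b,j(x_n-\tilde x)\rangle\le0$.

Fix $\varepsilon>0$. Pairing as in the first line of (3.5), we get

$$r_{n+1}^2\le(1-c\alpha_n)r_nr_{n+1}+c\alpha_n\varepsilon^2$$

for all large $n$. Dividing by $r_{n+1}$ when $r_{n+1}>\varepsilon$, we find that

$$\max\{r_{n+1}-\varepsilon,0\}\le(1-c\alpha_n)\max\{r_n-\varepsilon,0\},$$

and this is trivial when $r_{n+1}\le\varepsilon$. Since $\sum\alpha_n=\infty$, it follows that $\limsup r_n\le\varepsilon$. Hence $x_n\to\tilde x$. □
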